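# The Communication Complexity of Fairness Criteria for Convex Losses over Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A minimax fair model can be trained over a client-edge-cloud network with polynomial communication. We ask what other notions of fairness cost. We consider bounded convex Lipschitz losses on a bounded domain. We allow every criterion that depends only on the distribution of client losses, is monotone and Lipschitz, and gives small groups of clients bounded influence. Protocols are arbitrary, and local computation is free.

We show that a Helly-type number determines the communication complexity of each such criterion, up to polynomial factors, a constant factor in the accuracy, and a polynomial change in the number of clients. We then classify the growth rates. Write the cost for $N$ clients, dimension $d$ and accuracy $\epsilon$ as $(Nd/\epsilon)^{O(\epsilon^{-\theta})}$. The optimal exponents $\theta$ form exactly the set $[0,\frac12]\cup[1,2]$. A criterion lies below the gap if and only if it obeys the Pigou–Dalton transfer principle, and above the gap we give a formula for its exponent. Among rank-weighted criteria with bounded weights, those of minimax form have polynomial cost, and all others have the largest exponent, 2.

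## CCS CONCEPTS

• **Computing methodologies** → **Distributed algorithms**; • **Theory of computation** → **Communication complexity**

## KEYWORDS

Fair optimization, hierarchical networks, communication complexity, transfer principle

## 1 INTRODUCTION

Xu, Wang, Liang, Boudreau and Sokun [21] studied fair learning when clients reach the cloud through edge servers. Their objective has the form

$$\min_{w\in\mathcal W}\ \max_{p\in\mathcal P}\ \sum_n p_nf_n(w), \tag{1}$$

where $\mathcal P$ is any compact convex set of weight vectors. For convex losses, their analysis gives accuracy $\epsilon$ after $O(\epsilon^{-2})$ edge-cloud rounds.

The choice of $\mathcal P$ is flexible, but it leaves out many natural goals. An operator may want to discount a few hopeless clients, improve a band of percentiles, or raise the number of satisfied clients. Each goal is an instance of

$$\min_{w\in\mathcal W}\ \Phi\big(f_1(w),\dots,f_N(w)\big) \tag{2}$$

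for some *criterion* $\Phi$. This raises a question that comes before algorithm design: how does the communication cost depend on the notion of fairness?

There are three obstacles to an answer. 1) Problem (2) can be non-convex although every loss is convex. 2) Non-convexity alone does not imply hardness, since the minimum of two convex criteria needs only two training runs. 3) Edge servers can compute extensively between cloud rounds, so a useful lower bound must allow arbitrary local work and arbitrary messages.

We work with bounded convex Lipschitz losses and with anonymous, monotone, Lipschitz criteria of bounded influence (Assumptions 1–3). Our contributions are as follows.

- **A characterization.** The communication complexity of every such criterion is governed by its Helly number, which counts the affine pieces needed to preserve the optimal value (Theorem 1). One is polynomial if and only if the other is.
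- **Nearly matching explicit bounds.** Let $\omega(r)$ be the largest improvement in $\Phi$ obtainable from a mean-preserving spread of size $r$. Suppose $\omega\not\equiv0$, and let $r$ be the scale at which $\omega(r)\approx\epsilon$. Then the cost is exponential in $\min\{d,r^{-2}\}$, up to logarithmic factors in the exponent and in the accuracy (Theorems 2 and 3). The lower bound needs only two edge servers and smooth losses.
- **An exponent gap.** Criteria that obey the transfer principle have exponent at most $1/2$. All others have exponent between 1 and 2. Every value in these two ranges occurs (Theorem 4).
- **A justification of (1).** Among rank-weighted criteria with bounded weights, exactly those of the form (1) have polynomial communication (Corollary 1).

These results concern communication. We make no claim about running time.

Section 2 reviews related work and Section 3 defines the model. Section 4 gives the algorithms, Section 5 the analysis, and Section 6 examples. Section 7 concludes, and the appendices contain the proofs.

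**Table 1: Summary of related results.**

| Reference | Criteria | Upper bound | Lower bound |
|---|---|---|---|
| [21] | Form (1) | $O(\epsilon^{-2})$ rounds | None |
| [14] | Convex risk measures | $O(\epsilon^{-1/2})$ rounds, smooth losses | Matching, for a restricted algorithm class |
| [9] | Error of halfspaces with margin $\gamma$ | Time exponential in $\tilde O(\gamma^{-2})$ | Nearly matching, conditional |
| This paper | All under Assumptions 1–3 | Theorems 1 and 2, in bits | Theorems 1 and 3, for all protocols |

## 2 RELATED WORK

### 2.1 Fair Distributed Optimization

Mohri et al. [17] introduced the minimax objective to federated learning. Its communication cost was studied further in [2, 8, 21]. Lan and Zhang [14] obtained optimal round complexities for convex risk measures on a star network, within their computation model. Cousins [7] derived a family of convex fairness criteria from welfare axioms. All of these objectives are convex when the losses are convex.

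### 2.2 Non-convex Criteria

Cho et al. [6] minimize an average of sigmoids of client losses and prove convergence to stationary points. Maurer et al. [16] show that a trimmed objective is NP-hard to minimize.

The closest quantitative result is that of Diakonikolas, Kane and Manurangsi [9]. They properly learn $\gamma$-margin halfspaces with approximation ratio $\alpha$ in time exponential in $\tilde O((\alpha\gamma)^{-2})$. For constant $\alpha$, they prove a nearly matching lower bound under the Exponential Time Hypothesis. Our branching algorithm shares their idea of guessing a few large corrections. Our bounds cover general convex losses and a whole class of criteria, and they are unconditional. We know of no earlier classification of this kind for communication.

### 2.3 Communication Complexity and Borrowed Tools

Communication lower bounds for convex sums appear in [1, 19]. Helly-type parameters govern the communication cost of classification [13] and the oracle complexity of cutting-plane methods [4]. Our halving algorithm adapts the certificate argument from exact learning [10, 11]. Our lower bounds reduce from set disjointness [3], and hiding an asymmetric optimum behind a symmetric point is related to Vondrák's symmetry gap [20].

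Mean-preserving spreads are classical [18]. We decompose them with a median update in the style of Horstein [12]. The exponent $1/2$ reflects the metric entropy of univariate convex functions [5].

## 3 FAIR OPTIMIZATION OVER CLIENT-EDGE-CLOUD ARCHITECTURE

There are $N$ clients, each attached to an edge server, and all edge servers are attached to the cloud. Client $n$ privately holds a loss $f_n$ on a public domain $\mathcal W\subset\mathbb R^d$. Write $f(w)=(f_1(w),\dots,f_N(w))$. Inequalities between vectors are coordinatewise.

A *criterion* $\Phi$ is a real function of the law of a finitely supported $[0,1]$-valued random variable. For a vector $y$, the value $\Phi(y)$ is that of a uniformly random coordinate of $y$. Criteria are therefore anonymous, and smaller values are better. Let $\mathrm{OPT}$ be the optimal value of (2).

A protocol may be interactive, use shared randomness, and perform unlimited local computation. It has accuracy $\epsilon$ if, on every instance, with probability at least $2/3$ the cloud outputs $\hat w\in\mathcal W$ satisfying

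$$\Phi(f(\hat w))\le \mathrm{OPT}+\epsilon .$$

Its cost is the worst-case number of bits on the edge-cloud links. Let $C_\Phi(N,d,\epsilon)$ be the least cost, for the worst domain and the worst assignment of clients to edge servers.

Local updates and client-edge aggregations are free in this model, so our lower bounds hold however many are performed. Our upper bounds remain valid if the client-edge links are also charged.

## 4 HIERARCHICAL DISTRIBUTED ALGORITHMS

Fix a precision $\delta\in(0,\frac12]$. Call an affine function *admissible* if its slope has norm at most 1 and its values on $\mathcal W$ are at most 1. Appendix A constructs a finite dictionary $\mathcal D$ of such functions.

Both algorithms communicate only through *queries*. In a query at $w$, client $n$ reports a rounded tangent $\ell_n\in\mathcal D$ with

$$\ell_n\le f_n\ \text{ on }\mathcal W,\qquad \ell_n(w)\ge f_n(w)-\delta. \tag{3}$$

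The reports are relayed to all nodes. The algorithms are deterministic, so every node can compute the next query points. At the end, the cloud outputs the queried point that minimizes $\Phi\big((\max\{\ell_n(w),0\})_n\big)$.

### 4.1 Halving

Let $\mathcal G\subset[0,1]$ be a uniform grid with $\lceil1/\delta\rceil+1$ points, including both endpoints. A *candidate* is a pair $(v,y)$, where $v$ lies in a fixed $\delta$-net of $\mathcal W$ and $y\in\mathcal G^N$. It represents the hypothesis $f(v)\le y$.

A *piece* is a pair $(n,\ell)$ with $\ell$ admissible. It *refutes* $(v,y)$ if $\ell(v)>y_n$. A finite set $\mathcal L$ of pieces defines the losses

$$f_n^{\mathcal L}=\max\big(\{0\}\cup\{\ell:(n,\ell)\in\mathcal L\}\big).$$

Their optimal value is denoted by $\mathrm{OPT}(\mathcal L)$.

**Algorithm 1** HierHalve$(H,\delta)$

For each level $\lambda=\Phi(0)+i\delta$, with integer $0\le i\le1/\delta+3$:

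1. Let $V$ be the set of candidates with $\Phi(y)\le\lambda$.
2. If $V$ is empty, end this level. Otherwise let $\mathcal L$ contain the pieces in $[N]\times\mathcal D$ that refute fewer than $|V|/H$ members of $V$.
3. Query a minimizer of $\Phi(f^{\mathcal L}(w))$.
4. If every report $(n,\ell_n)$ is in $\mathcal L$, end this level. Otherwise delete from $V$ the candidates refuted by the reports, and return to step 2.

### 4.2 Branching

The second algorithm aims at a compact *target* $\mathcal A\subseteq[0,1]^N$ of loss vectors. It takes weighted gradient steps, as minimax methods do. It also branches on a small number of jumps with step size $\rho\in[\delta,2]$. Let $\Pi$ denote projection onto $\mathcal W$.

**Algorithm 2** HierBranch$(\mathcal A,\rho,\delta)$

Grow a tree from a fixed point of $\mathcal W$. At a node $w$:

1. Query $w$. Let $y_n=\ell_n(w)$, and let $g_n$ be the slope of $\ell_n$.
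2. Set $\mathcal Z=\{z\in[-\rho,\rho]^N:\ y+z\le u\text{ for some }u\in\mathcal A\}$.
3. If some probability vector $p$ has $\langle p,z\rangle\le-\delta$ for all $z\in\mathcal Z$, create the *descent* child $\Pi(w-\delta\sum_np_ng_n)$.
4. Create the $2N$ *jump* children $\Pi(w\pm\rho g_n)$.

Keep only paths with at most $4/\delta^2$ descents and fewer than $4/\rho^2$ jumps.

## 5 COMMUNICATION ANALYSIS

**Assumption 1 (Convex Losses).** *The set $\mathcal W$ is a compact convex subset of the Euclidean unit ball. Each $f_n:\mathcal W\to[0,1]$ is convex and 1-Lipschitz.*

**Assumption 2 (Monotone Lipschitz Criterion).** *If $X\le Y+t$ almost surely, with $t\ge0$, then $\Phi(X)\le\Phi(Y)+t$.*

**Assumption 3 (Bounded Influence).** *There is $\Lambda\ge1$ such that $|\Phi(X)-\Phi(Y)|\le\Lambda\Pr[X\ne Y]$ for all $X,Y$.*

Assumptions 1 and 2 are in force throughout. Assumption 3 is needed only for lower bounds. It fails for the maximum and for exact quantiles, to which only our upper bounds apply. We take $\epsilon\in(0,\frac12]$ and $r\in(0,1]$.

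### 5.1 General Criteria

The *Helly number* $H_\Phi(N,d,\epsilon)$ is the least $H\ge1$ with the following property. For every domain and every finite set $\mathcal L$ of pieces, some $\mathcal L'\subseteq\mathcal L$ satisfies

$$|\mathcal L'|\le H,\qquad \mathrm{OPT}(\mathcal L')\ge\mathrm{OPT}(\mathcal L)-\epsilon .$$

This definition involves neither a network nor an algorithm.

**Theorem 1.** *HierHalve achieves*

$$C_\Phi(N,d,6\epsilon)\le H_\Phi(N,d,\epsilon)\cdot\mathrm{poly}(N,d,1/\epsilon).$$

*Under Assumption 3, there is an integer $P\le\mathrm{poly}(\Lambda,N,d,1/\epsilon)$ such that*

$$H_\Phi(N,d,8\epsilon)\le\big(1+C_\Phi(PN,d,\epsilon)\big)\cdot\mathrm{poly}(\Lambda,N,d,1/\epsilon).$$

*Proof.* See Appendix B. □

In particular, if any protocol optimizes such a criterion with polynomial communication, then a deterministic protocol that exchanges only values and subgradients does too.

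### 5.2 The Transfer Modulus

A *spread of size $r$* is a pair $(Y,X)$ of finitely supported $[0,1]$-valued variables with $\mathbb E[X\mid Y]=Y$ and $|X-Y|\le r$. Its *gain* is $\Phi(Y)-\Phi(X)$. The *transfer modulus* $\omega(r)$ is the supremum of these gains. Assumption 2 gives $0\le\omega(r)\le r$.

The criterion obeys the *Pigou–Dalton transfer principle* if $\omega\equiv0$. This means that making losses more unequal at a fixed mean never counts as an improvement.

**Lemma 1 (Branching).** *Suppose $f(w^*)\le u^*$ for some $w^*\in\mathcal W$ and $u^*\in\mathcal A$. Then at some node $w$ of HierBranch,*

$$f(w)\le y+\bar z+2\delta\mathbf 1\quad\text{for some }\bar z\in\operatorname{conv}\mathcal Z .$$

*For every target, the tree has $(N/\delta)^{O(1/\rho^2)}$ nodes.*

**Theorem 2.** *Running HierBranch on suitable targets gives the following bounds.*

*(a) If $\omega(r)\le\epsilon/2$, then $C_\Phi(N,d,\epsilon)\le(Nd/\epsilon)^{O(r^{-2}+\epsilon^{-1})}$.*

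*(b) If $\Phi$ obeys the transfer principle, then $C_\Phi(N,d,\epsilon)\le(Nd/\epsilon)^{O(\epsilon^{-1/2}\log(1/\epsilon))}$.*

*(c) If $\Phi$ is quasi-convex on $[0,1]^N$, then $C_\Phi(N,d,\epsilon)\le\mathrm{poly}(N,d,1/\epsilon)$.*

*Proof.* See Appendix C for the lemma and the theorem. □

Querying a net of $\mathcal W$ also gives the bound $(Nd/\epsilon)^{O(d)}$. In (a), the queries depend on $r$ but not otherwise on $\Phi$. A single training run therefore serves all criteria with $\omega(r)\le\epsilon/2$.

For the converse, we break an arbitrary spread into small symmetric ones.

**Lemma 2 (Splitting).** *Let $(Y,X)$ be a spread of size $r$, let $t\ge1$, and let $k$ be a positive integer. There are finitely supported variables $Y_0=Y$ and $Y_{i+1}=Y_i+\sigma_iZ_i$, where $\sigma_i$ is a uniform sign independent of $(Y_i,Z_i)$, such that*

$$0\le Z_i\le r/t,\qquad Y_i\pm tZ_i\in[0,1].$$

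*Moreover, $\mathbb E|X'-Y_k|\le2e^{-k/(8t^2)}$ for some $X'$ with the law of $X$.*

**Theorem 3.** *Let Assumption 3 hold. There are absolute constants $c_1,c_2>0$ for which the following statements hold.*

*(a) If $\omega(r)\ge c_1\epsilon\log^2(\Lambda/\epsilon)$, then for every $d$ there is $N\le(\Lambda/\epsilon)^{c_1}$ with*

$$C_\Phi(N,d,\epsilon)\ge c_2\exp\big(c_2\min\{d,r^{-2}\}\big)-2 .$$

*This holds with two edge servers and losses whose gradients are 1-Lipschitz.*

*(b) If $\Phi$ violates the transfer principle, then $\omega(r)\ge c_\Phi r^2$ for all $r$, for some $c_\Phi>0$.*

*Proof.* See Appendix D for the lemma and the theorem. □

For a criterion that violates the principle, part (b) shows that the term $\epsilon^{-1}$ in Theorem 2(a) is $O_\Phi(r^{-2})$. The upper and lower bounds then agree up to logarithmic factors in the exponent and in the accuracy.

### 5.3 The Exponent Gap

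The *communication exponent* $\theta(\Phi)$ is the infimum of all $\theta\ge0$ for which some constant $c$ gives

$$C_\Phi(N,d,\epsilon)\le(Nd/\epsilon)^{c\,\epsilon^{-\theta}}\quad\text{for all }N,d,\epsilon .$$

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(a) If $\Phi$ obeys the transfer principle, then $\theta(\Phi)\le1/2$.*

*(b) Otherwise,*

$$\theta(\Phi)=\frac2\beta,\qquad\text{where }\ \beta=\liminf_{r\to0}\frac{\log\omega(r)}{\log r}\in[1,2].$$

*(c) The exponents of such criteria form exactly the set $[0,\frac12]\cup[1,2]$.*

*Proof.* See Appendix E. □

The gap arises because a spread of constant size can be approximated by a random walk with $O(r^{-2})$ steps of size $r$. One violation of the principle therefore forces violations of order at least $r^2$ at every scale $r$. A unit ball has room for about $r^{-2}$ independent copies of such a violation.

## 6 EXAMPLES

### 6.1 Rank-Weighted Criteria

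Let $\Phi(X)=\int_0^1F_X^{-1}(s)\varphi(s)\,ds$, where $F_X^{-1}$ is the quantile function and $\varphi$ is a bounded probability density. This class contains the mean, conditional value-at-risk, trimmed means and percentile bands.

**Corollary 1.** *If $\varphi$ is nondecreasing up to a null set, then (2) has the form (1) and polynomial communication. Otherwise $\theta(\Phi)=2$.*

*Proof.* Let $G(s)=\int_0^s\varphi$. Assumption 2 is immediate. The identity $\Phi(X)=\int_0^1(1-G(F_X(x)))\,dx$ gives Assumption 3.

Suppose $\varphi$ is nondecreasing. The rearrangement inequality gives the form (1), where $\mathcal P$ is the convex hull of the permutations of $\big(G(\frac kN)-G(\frac{k-1}N)\big)_k$. Theorem 2(c) then applies.

Otherwise $G$ is continuous and not convex, so $\Delta=2G(a)-G(a-b)-G(a+b)>0$ for some $a,b$. Let $Y$ take the values $0,\frac12,1$ with probabilities $a-b,\,2b,\,1-a-b$. For $r\le\frac12$, splitting the middle atom equally between $\frac12\pm r$ gains $\Delta r$. Hence $\beta=1$. □

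### 6.2 Additive Criteria

Let $\Phi(X)=\mathbb E\phi(X)$, with $\phi$ nondecreasing and 1-Lipschitz.

- If $\phi$ is convex, the cost is polynomial.
- If $\phi$ is non-convex with a Lipschitz derivative, then $\omega\not\equiv0$ and Taylor's theorem gives $\omega(r)=O(r^2)$. Hence $\theta=1$. This covers the sigmoid objective of [6] with a common threshold in $(0,1)$.
- For the clipped loss $\phi(x)=\min\{x,\frac12\}$, splitting the point $\frac12$ gains $r/2$. Hence $\theta=2$.

### 6.3 Hierarchically Consistent Criteria

Call $\Phi$ *hierarchically consistent* if its value on a mixture of two laws is at most the larger of its values on them. In words, a target met in every edge area is met by the whole network.

**Corollary 2.** *Under Assumptions 1–3, a hierarchically consistent criterion has polynomial communication if and only if it obeys the transfer principle.*

*Proof.* Necessity follows from Theorem 4(b). For sufficiency, take $u,u'\in[0,1]^N$ and a uniform index $n$. Let $X=u_n$ with probability $a$, and $X=u'_n$ otherwise. The two hypotheses give

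$$\Phi(au+(1-a)u')\le\Phi(X)\le\max\{\Phi(u),\Phi(u')\}.$$

So $\Phi$ is quasi-convex, and Theorem 2(c) applies. □

## 7 CONCLUSION

Under Assumptions 1–3, a Helly number characterizes the communication cost of a fairness criterion. The transfer principle separates the possible exponents into two intervals, and the transfer modulus determines the exponent in the upper one.

Two questions remain open. Below the gap, we have no formula for the exponent as explicit as Theorem 4(b). Above it, we do not know whether the logarithmic factors between Theorems 2 and 3 can be removed.

## A PREREQUISITES TO PROOFS

**Dictionary.** Let $\mathcal D$ contain the admissible functions whose slope lies in a $\delta/4$-net of the unit ball and whose intercept is a multiple of $\delta/2$ in $[-2,2]$. Then $\log|\mathcal D|=O(d\log(1/\delta))$.

Let $\ell$ be admissible and nonnegative somewhere on $\mathcal W$. Its intercept lies in $[-1,2]$. Round its slope to the net, and lower its intercept to the grid by an amount in $[\delta/4,3\delta/4]$. This gives $\ell'\in\mathcal D$ with $\ell-\delta\le\ell'\le\ell$ on $\mathcal W$.

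A convex 1-Lipschitz function has a subgradient of norm at most 1 at every point of $\mathcal W$. Rounding the corresponding tangent gives (3). A query costs $O(N^2d\log(1/\delta))$ bits over all links. By (3), the output is within $\delta$ of the best queried point in criterion value.

**Candidates.** There are at most $e^Q$ candidates, where $Q=O((N+d)\log(1/\delta))$. We use two facts.

- **(F1)** If no piece of $\mathcal L$ refutes $(v,y)$, then $\mathrm{OPT}(\mathcal L)\le\Phi(y)$. Indeed, $f^{\mathcal L}(v)\le y$.
- **(F2)** Every instance has a candidate with $f(v)\le y$ and $\Phi(y)\le\mathrm{OPT}+2\delta$. To find it, take $v$ within $\delta$ of a minimizer and round $f(v)$ up.

**Continuity.** Under Assumption 3,

$$|\Phi(X)-\Phi(Y)|\le2\sqrt{\Lambda\,\mathbb E|X-Y|}. \tag{4}$$

To see this, replace $X$ by $Y$ on the event $|X-Y|>t$. This changes $\Phi(X)$ by at most $\Lambda\mathbb E|X-Y|/t$. The remaining difference is at most $t$. Optimizing over $t$ gives (4).

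**Set disjointness [3].** Suppose $P\ge2$ players hold sets $A_1,\dots,A_P\subseteq[M]$ and communicate on a shared board. Distinguishing pairwise disjoint sets from sets with an element common to all players, with error at most $1/3$, requires $\Omega(M/P^2)$ bits.

Such players can simulate a protocol with $P$ edge servers by posting all messages sent to the cloud. The cloud has no input, and its randomness can be shared. Every player therefore learns the output.

## B PROOF OF THEOREM 1

Set $\delta=\epsilon$.

**Upper bound.** Run HierHalve with $H=H_\Phi(N,d,\epsilon)$. Any $H$ pieces of the set $\mathcal L$ in step 2 leave a member of $V$ unrefuted. By (F1) and the definition of $H$, we have $\mathrm{OPT}(\mathcal L)\le\lambda+\epsilon$.

If all reports at $w$ lie in $\mathcal L$, then $f(w)\le f^{\mathcal L}(w)+\epsilon\mathbf 1$, and so $\Phi(f(w))\le\lambda+2\epsilon$. Otherwise at least a $1/H$ fraction of $V$ is deleted. Each level therefore uses at most $HQ+1$ queries.

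Some level satisfies $\mathrm{OPT}+2\epsilon\le\lambda\le\mathrm{OPT}+3\epsilon$. At that level, the candidate from (F2) belongs to $V$ and is never refuted. The level thus ends at a point of value at most $\mathrm{OPT}+5\epsilon$. The output rule loses at most another $\epsilon$.

**Lower bound.** Let $H=H_\Phi(N,d,8\epsilon)$.

*Step 1: a small hard family.* Given any finite set of pieces, discard those that are negative throughout $\mathcal W$. Among pieces with the same client and the same rounding in $\mathcal D$, keep one. At most $N|\mathcal D|$ pieces remain, and the optimum drops by at most $\epsilon$. In particular, $H$ is finite.

We may assume $H\ge2$. Choose a domain and a set $\mathcal L$ with optimum $\lambda$, all of whose subsets of size at most $H-1$ have optimum below $\lambda-8\epsilon$. Thin it as above to $\mathcal L_0$, so that $\mathrm{OPT}(\mathcal L_0)\ge\lambda-\epsilon$.

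Let $V$ be the set of candidates with $\Phi(y)\le\lambda-6\epsilon$. By (F2), any $H-1$ pieces of $\mathcal L_0$ leave a member of $V$ unrefuted.

*Step 2: rarely refuted candidates.* Put $\alpha=Q/(H-1)$. There is a distribution $\mu$ on $V$ under which each piece of $\mathcal L_0$ refutes with probability at most $\alpha$. If there were not, the minimax theorem would give a distribution on pieces that refutes every member of $V$ with probability above $\alpha$. A fixed member would survive $H-1$ independent pieces with probability less than $e^{-Q}$. A union bound would then contradict Step 1.

Draw $M=\lfloor1/\alpha\rfloor$ candidates $(v^j,y^j)$ independently from $\mu$. A fixed piece refutes at least $s$ of them with probability at most $(M\alpha)^s/s!\le1/s!$. Take $s=\lceil\log_2(N|\mathcal D|)\rceil+2$. By a union bound, we can fix a sample in which every piece of $\mathcal L_0$ refutes fewer than $s$ candidates.

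*Step 3: the reduction.* Use $P=\lceil\Lambda s/\epsilon\rceil$ edge servers with $N$ clients each. Given $A_e\subseteq[M]$, edge $e$ deletes from $\mathcal L_0$ every piece that refutes a candidate indexed by $A_e$. The remaining pieces define its clients' losses.

If $j$ lies in every $A_e$, then the loss vector of every edge at $v^j$ is at most $y^j$. The optimum is at most $\lambda-6\epsilon$, so a successful output has value at most $\lambda-5\epsilon$.

Suppose instead that the sets are pairwise disjoint. Each piece is then deleted by fewer than $s$ edges. For every $w$ and $n$, all but at most $s$ copies of client $n$ have loss exactly $f_n^{\mathcal L_0}(w)$. By Assumption 3, every $w$ has value at least

$$\mathrm{OPT}(\mathcal L_0)-\Lambda s/P\ge\lambda-2\epsilon .$$

The players distinguish the two cases by posting all losses at the output to precision $\epsilon$. Hence

$$C_\Phi(PN,d,\epsilon)+O(PN\log(1/\epsilon))=\Omega(M/P^2).$$

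Since $H-1<(M+1)Q$, the claim follows. □

## C PROOFS OF LEMMA 1 AND THEOREM 2

**Proof of Lemma 1.** We follow a path from the root. At a node $w$, let $z_n^*=\langle g_n,w^*-w\rangle$.

If $|z_n^*|>\rho$ for some $n$, take the jump in the direction $\operatorname{sign}(z_n^*)g_n$. The squared distance to $w^*$ falls by at least $2\rho|z_n^*|-\rho^2>\rho^2$.

Otherwise $z^*\in\mathcal Z$, because $y_n+z_n^*=\ell_n(w^*)\le f_n(w^*)\le u_n^*$. If the vector $p$ of step 3 exists, take the descent. The squared distance falls by at least $-2\delta\langle p,z^*\rangle-\delta^2\ge\delta^2$.

The initial squared distance is at most 4. The path therefore respects both budgets, and it ends at a node where $\mathcal Z\neq\emptyset$ and no such $p$ exists. At that node, the minimax theorem gives $\bar z\in\operatorname{conv}\mathcal Z$ with $\bar z\ge-\delta\mathbf 1$. Together with (3), this proves the inequality.

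The depth is at most $T=8/\delta^2$. A node is specified by its depth and by the positions and directions of its jumps. So there are at most $(T+1)(2NT+1)^{4/\rho^2}$ nodes. □

For a convex target we use $\rho=2$, which makes the tree a single path. Convexity gives $y+\bar z\le\bar u$ for some $\bar u\in\mathcal A$. Thus, if $\mathcal A$ contains an achievable loss vector, $O(\delta^{-2})$ queries yield an output with

$$\Phi(f(\hat w))\le\max_{u\in\mathcal A}\Phi(u)+3\delta. \tag{5}$$

**Proof of Theorem 2.** Set $\delta=\epsilon/8$, and let $w^*$ be optimal. We run HierBranch on every target in a list, and apply the output rule to all queried points.

*(a)* Since $\omega(\epsilon/2)\le\epsilon/2$, we may assume $r\ge\epsilon/2$. Take $\rho=r/2$. The targets are the permutation orbits in $\mathcal G^N$, of which there are at most $(N+1)^{|\mathcal G|}$.

Consider the orbit of the vector $u^*$ obtained by rounding $f(w^*)$ up. At the node given by Lemma 1, write $\bar z=\sum_k\lambda_kz^k$, where $y+z^k\le u^k$ and each $u^k$ is a permutation of $u^*$. Draw $n$ uniformly, draw $k\sim\lambda$ independently, and set

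$$X=\max\{y_n+z_n^k,0\},\qquad Y=\mathbb E[X\mid n].$$

We have $X\le u_n^k$, and $u_n^k$ has the law of a uniform coordinate of $u^*$. Hence $\Phi(X)\le\mathrm{OPT}+\delta$. The pair $(Y,X)$ is a spread of size $2\rho=r$, and $f_n(w)\le Y+2\delta$. Therefore

$$\Phi(f(w))\le\mathrm{OPT}+3\delta+\omega(r).$$

The output has error at most $4\delta+\omega(r)\le\epsilon$.

*(b)* Let $S_k(u)$ be the sum of the $k$ largest coordinates of $u$. We use a standard fact about majorization [15]: if $S_k(u)\le S_k(v)$ for all $k$, then $u\le Dv$ for some doubly stochastic matrix $D$. The transfer principle gives $\Phi(Dv)\le\Phi(v)$.

Sort $u^*=f(w^*)$ in decreasing order. Group the ranks $k$ into blocks according to the pair

$$\big(\lfloor u_k^*/\sqrt\delta\rfloor,\ \lfloor\log_{1+\sqrt\delta}k\rfloor\big).$$

Replace the entries in each block by their average, obtaining $\bar u$. By the transfer principle, $\Phi(\bar u)\le\mathrm{OPT}$.

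In a block $[a,b]$, the entries differ by at most $\sqrt\delta$, and $b-a\le\sqrt\delta\,a$. The difference $S_k(u^*)-S_k(\bar u)$ vanishes at $k=b$. Elsewhere in the block, it is at most $(b-a)\sqrt\delta\le\delta k$.

Round $\bar u$ down to $v\in\mathcal G^N$. The convex target

$$\mathcal A_v=\{u\in[0,1]^N:\ S_k(u)\le S_k(v)+2\delta k\text{ for all }k\}$$

contains $f(w^*)$. Each of its members satisfies $u\le Dv+2\delta\mathbf 1$ for some $D$, and hence $\Phi(u)\le\mathrm{OPT}+2\delta$. By (5), the error is at most $5\delta$.

It remains to count the possible vectors $v$. At most $\delta^{-1/2}$ block boundaries depend on $u^*$. There are $O(\delta^{-1/2}\log 2N)$ blocks, each carrying a value in $\mathcal G$. This gives $(2N)^{O(\delta^{-1/2}\log(1/\delta))}$ targets.

*(c)* Apply (5) to the convex targets $\{u:\Phi(u)\le\Phi(0)+i\delta\}$ for $0\le i\le\lceil1/\delta\rceil$. □

## D PROOFS OF LEMMA 2 AND THEOREM 3

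**Proof of Lemma 2.** For a law $\pi$ on $[0,1]$, let $\pi^-$ and $\pi^+$ be its normalized lower and upper halves, splitting an atom at the median if necessary. Then $\pi=(\pi^-+\pi^+)/2$.

Let $D(\pi)$ be half the difference between the means of $\pi^+$ and $\pi^-$. It equals the mean absolute deviation from the median, so

$$D(\pi)=\int_0^1a_\pi(s)\,ds,\qquad a_\pi(s)=\min\{\pi[0,s],\ \pi(s,1]\}.$$

Let $\pi_0$ be the conditional law of $X$ given $Y$. With independent uniform signs $\sigma_i$, define

$$\pi_{i+1}=(1-1/t)\,\pi_i+(1/t)\,\pi_i^{\sigma_i}.$$

Let $Y_i$ be the mean of $\pi_i$, and let $Z_i=D(\pi_i)/t$. Then $Y_{i+1}=Y_i+\sigma_iZ_i$. The numbers $Y_i\pm tZ_i$ are the means of $\pi_i^\pm$, so they lie in $[0,1]$. All supports lie in $[Y-r,Y+r]$, so $Z_i\le r/t$.

Fix $s$. In one step, the mass on the lighter side of $s$ is multiplied by $1+1/t$ or $1-1/t$, each with probability $1/2$. Therefore

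$$\mathbb E\sqrt{a_{\pi_{i+1}}(s)}\le\frac{\sqrt{1+1/t}+\sqrt{1-1/t}}2\,\mathbb E\sqrt{a_{\pi_i}(s)}\le\Big(1-\frac1{8t^2}\Big)\mathbb E\sqrt{a_{\pi_i}(s)} .$$

Since $a_\pi\le\sqrt{a_\pi}\le1$, it follows that $\mathbb ED(\pi_k)\le e^{-k/(8t^2)}$.

Finally, draw $X'$ from $\pi_k$. The laws $\pi_i$ form a martingale, so $X'$ has the law of $X$. Comparing both $X'$ and $Y_k$ with the median of $\pi_k$ gives $\mathbb E|X'-Y_k|\le2\,\mathbb ED(\pi_k)$. □

**Proof of Theorem 3(b).** Fix a spread of size 1 with gain $\Delta>0$, and apply Lemma 2 with $t=1/r$. By (4), some $k=O_\Phi(r^{-2})$ gives $|\Phi(Y_k)-\Phi(X)|\le\Delta/2$. The gains of the $k$ spreads $(Y_i,Y_{i+1})$ then sum to at least $\Delta/2$. Each has size $r$, so $\omega(r)\ge\Delta/(2k)$. □

Part (a) needs one more lemma. Below, $\Phi(u,u')$ is the value of $\Phi$ on the concatenation of two vectors.

**Lemma 3 (Two Edge Servers).** *For $i\in[n]$, let $j_i\in[m]$, $|z_i|\le1/(40\sqrt m)$ and $y_i\pm20z_i\in[0,1]$. For $x\in[-1,1]^m$, define $u_i(x)=y_i+z_ix_{j_i}$. Suppose that*

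$$\Phi(u(x),u(x'))>\Phi(u(\sigma))+\epsilon \tag{6}$$

*for all $\sigma\in\{\pm1\}^m$ and all $x,x'\in[-1,1]^m$ with $\|x\|_1+\|x'\|_1\le m$. Then, for an absolute constant $c>0$ and all $d\ge m$,*

$$C_\Phi(2n,d,\epsilon)\ge c\,e^{m/512}-2 .$$

*This holds with two edge servers and 1-Lipschitz gradients.*

*Proof.* Let $\mathcal W=[-1,1]^m/\sqrt m$. By Hoeffding's inequality, at most a fraction $e^{-m/512}$ of its vertices have inner product above $1/16$ with a given vertex. A greedy choice gives $M\ge e^{m/512}$ vertices with pairwise inner products at most $1/16$.

Edge $e\in\{1,2\}$ holds a subset $A_e$ of these vertices. Let $K_e=\operatorname{conv}(A_e\cup\{0\})$, and give its clients the losses

$$f_{e,i}(w)=u_i(\sqrt m\,w)+16|z_i|\operatorname{dist}(w,K_e)^2 .$$

These losses are convex. Since $\operatorname{dist}(w,K_e)\le1$, their values lie in $[0,1]$. Their gradients have norm at most $|z_i|(\sqrt m+32)\le1$ and Lipschitz constant at most $32|z_i|\le1$.

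Say that $w$ *passes* if $\|w\|>1/2$ and $\operatorname{dist}(w,K_e)<1/4$ for both $e$. The players can test the output with two bits.

*Disjoint sets.* Suppose $w$ passes, and let $a\in K_1$ and $b\in K_2$ be its projections. Put $q=(a+b)/2$ and $h=(a-b)/2$. Then $\|q-w\|^2+\|h\|^2<1/16$, so

$$\langle a,b\rangle=\|q\|^2-\|h\|^2\ge\tfrac12\|w\|^2-\|q-w\|^2-\|h\|^2>\tfrac1{16}.$$

Disjointness gives $\langle a,b\rangle\le1/16$, a contradiction. So no point passes.

*Intersecting sets.* A common vertex $\sigma/\sqrt m$ gives $\mathrm{OPT}\le\Phi(u(\sigma))$. Suppose $w$ does not pass, and let $x=\sqrt m\,w$.

- If $\|w\|\le1/2$, then $\|x\|_1\le m/2$, and the loss vector is at least $(u(x),u(x))$.
- If $\operatorname{dist}(w,K_e)\ge1/4$, then $f_{e,i}(w)\ge y_i$ for all $i$. Up to order, the loss vector is at least $(u(0),u(x))$.

In both cases, (6) shows that $w$ is not $\epsilon$-optimal.

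The test therefore decides disjointness on a universe of size $M$. □

**Proof of Theorem 3(a).** Call a finitely supported pair $(Y,Z)$ a *transfer* if $0\le Z\le r/40$ and $Y\pm20Z\in[0,1]$. Its gain is $\Phi(Y)-\Phi(Y+\sigma Z)$, where $\sigma$ is an independent uniform sign. Let $\gamma(v)$ be the supremum of the gains of transfers with $\mathbb EZ\le v$.

Put $J=\lceil\log_2(4\Lambda/\epsilon^2)\rceil$. By (4), $\gamma(2^{-J})\le\epsilon$.

*Step 1: a transfer with large gain.* Take a spread $(Y,X)$ of size $r$ with gain at least $\omega(r)-\epsilon$. Apply Lemma 2 with $t=40$. By (4), some $k=O(\log(\Lambda/\epsilon))$ gives $|\Phi(Y_k)-\Phi(X)|\le\epsilon$. One of the transfers $(Y_i,Z_i)$ then has gain at least $(\omega(r)-2\epsilon)/k$. For large enough $c_1$, this shows that $\gamma(1)>(4J+1)\epsilon$.

*Step 2: a scale at which halving hurts.* Telescoping over $v=1,\frac12,\dots,2^{1-J}$ gives a value $v$ with $\gamma(v)>\gamma(v/2)+4\epsilon$. Fix a transfer $(Y,Z)$ with $\mathbb EZ\le v$ and gain above $\gamma(v/2)+4\epsilon$.

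*Step 3: a finite population.* Let $\eta=\epsilon^2/(12\Lambda)$ and $n_0=\lceil4/\eta^3\rceil$. Partition $[0,1]^2$ into at most $4/\eta^2$ squares of side at most $\eta$. In each square, move all the mass of $(Y,Z)$ to an atom with the smallest $Z$. Round the probabilities down to multiples of $1/n_0$, and put the remaining mass, at most $\eta$, at $(0,0)$.

The result is a transfer, and $\mathbb EZ$ has not increased. Both $Y$ and $Y+\sigma Z$ move by at most $3\eta$ in expectation. By (4), the gain changes by at most $2\epsilon$. We may therefore assume that $(Y,Z)$ is uniform on a list $(y_g,z_g)_{g\in[n_0]}$ and has gain above $\gamma(v/2)+2\epsilon$.

*Step 4: the hard instance.* Let $m=\min\{d,\lfloor r^{-2}\rfloor\}$. Index the clients of Lemma 3 by $(g,j,s)\in[n_0]\times[m]\times\{\pm1\}$, and set

$$u_{g,j,s}(x)=y_g+s\,z_g\,x_j .$$

The size conditions of that lemma hold, because $z_g\le r/40\le1/(40\sqrt m)$.

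At every vertex of the cube, $u$ has the law of $Y+\sigma Z$. The vector $(u(x),u(x'))$ has the law of $Y+\sigma Z|\xi|$, where $\xi$ is an independent uniform entry of $(x,x')$.

If $\|x\|_1+\|x'\|_1\le m$, then $(Y,Z|\xi|)$ is a transfer with $\mathbb E[Z|\xi|]\le v/2$. Hence

$$\Phi(u(x),u(x'))\ge\Phi(Y)-\gamma(v/2)>\Phi(Y+\sigma Z)+2\epsilon .$$

This proves (6), and Lemma 3 applies with $N=4mn_0$. Finally, $r\ge\omega(r)\ge\epsilon$ gives $m\le\epsilon^{-2}$, so $N\le(\Lambda/\epsilon)^{O(1)}$. □

## E PROOF OF THEOREM 4

*(a)* This follows from Theorem 2(b).

*(b)* Theorem 3(b) gives $c_\Phi r^2\le\omega(r)\le r$, so $\beta\in[1,2]$.

If $0<\beta'<\beta$, then $\omega(r)=O(r^{\beta'})$. Theorem 2(a) with $r=\Theta(\epsilon^{1/\beta'})$ gives $\theta(\Phi)\le2/\beta'$.

If $\beta<\beta'<\beta''$, then $\omega(r)\ge r^{\beta'}$ along a sequence $r\to0$. For small $r$ in this sequence, Theorem 3(a) applies with $\epsilon=r^{\beta''}$ and $d=\lceil r^{-2}\rceil$. It gives cost $\exp(\Omega(\epsilon^{-2/\beta''}))$, with $N$ and $d$ polynomial in $1/\epsilon$. Hence $\theta(\Phi)\ge2/\beta''$. Letting $\beta'$ and $\beta''$ tend to $\beta$ proves the formula.

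*(c)* It remains to realize each value. The mean has exponent 0.

**Exponents in $[1,2]$.** For $\beta\in[1,2]$, let

$$\Phi(X)=\mathbb E\big[\tfrac12X-\tfrac14|X-\tfrac12|^\beta\big].$$

The integrand is nondecreasing and 1-Lipschitz, so Assumptions 2 and 3 hold. If $\mathbb EZ=0$ and $|Z|\le r$, Jensen's inequality gives

$$\mathbb E|a+Z|^\beta\le(a^2+r^2)^{\beta/2}\le|a|^\beta+r^\beta .$$

Equality holds for $a=0$ and $Z=\pm r$. Thus $\omega(r)=r^\beta/4$ for $r\le\frac12$, and $\theta(\Phi)=2/\beta$.

**Exponents $\theta\in(0,\frac12]$.** For $k\ge1$, set

$$m_k=2^k,\qquad h_k=\frac{m_k^{1-1/\theta}}{80k^2},\qquad\kappa_k=\frac{h_k}{4m_k}.$$

Choose disjoint intervals $I_k\subset[\frac14,\frac34]$ of length $1/(4k^2)$. Cut $I_k$ into $2m_k$ cells of length $\Delta_k=1/(8k^2m_k)$. Denote their midpoints by $t_{kjs}$, for $j\in[m_k]$ and $s=\pm1$.

For $x\in[-1,1]^{m_k}$, let $u^k(x)$ be the vector with the $4m_k$ entries

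$$t_{kjs}\pm(\Delta_k/4+h_k\,s\,x_j).$$

Since $h_k\le\Delta_k/4$, each pair of entries stays in its own cell, on either side of the midpoint.

Let $T_t(X)=\mathbb E\max\{X-t,0\}$, and let $\psi_k$ be the projection of $\mathbb R$ onto $[-\kappa_k,0]$. Define

$$\Phi(X)=\sum_{k\ge1}\frac1{4k^2m_k}\sum_{j,s}\psi_k\Big(T_{t_{kjs}}(X)-T_{t_{kjs}}(u^k(0))\Big).$$

The weights sum to less than 1, and each $\psi_k$ is nondecreasing and 1-Lipschitz. So $\Phi$ inherits Assumptions 2 and 3 and the transfer principle from the functionals $T_t$.

*Lower bound.* Each pair in $u^k(x)$ has a fixed sum. It therefore contributes a constant to $T_t$ whenever $t$ lies outside its cell. It follows that

$$T_{t_{kjs}}(u^k(x))-T_{t_{kjs}}(u^k(0))=\kappa_k\,s\,x_j,$$

and that the terms of all other scales do not depend on $x$. Hence

$$\Phi(u^k(x),u^k(x'))=\Phi(u^k(0))-\frac{\kappa_k}{4k^2m_k}\Big\|\frac{x+x'}2\Big\|_1 .$$

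So (6) holds with $\epsilon_k=\kappa_k/(16k^2)$. The size conditions of Lemma 3 hold because $h_k\le1/(80m_k)$. That lemma gives cost $\exp(\Omega(m_k))$ for large $k$, with $N=8m_k$ and $d=m_k$. Since $m_k=\epsilon_k^{-\theta+o(1)}$, we obtain $\theta(\Phi)\ge\theta$.

*Upper bound.* Let $\delta=\epsilon/8$ and $k_0=\lceil\theta\log_2(1/\delta)\rceil$. The terms with $k>k_0$ vary by at most $\delta$ in total. The remaining terms involve $O(\delta^{-\theta})$ thresholds $t$.

For each assignment of values $\tau_t\in\mathcal G$ to these thresholds, use the convex target

$$\{u\in[0,1]^N:\ T_t(u)\le\tau_t\text{ for all these }t\}.$$

When each $\tau_t$ is $T_t(f(w^*))$ rounded up, the target contains $f(w^*)$, and $\Phi\le\mathrm{OPT}+2\delta$ on it. By (5), the error is at most $5\delta$. There are $(1/\delta)^{O(\delta^{-\theta})}$ targets, so $\theta(\Phi)\le\theta$. □
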